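# RL with Exogenous Distractors Does Not Reduce to Well-Specified Regression Beyond Near-Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn from images often explore by solving supervised problems, such as predicting their own actions from what they later see. Efroni et al. (2021) proved that this works in the Exogenous Block MDP (EX-BMDP) when each endogenous transition is within $\eta\le 1/(4SH)$ of deterministic, and asked about stochastic dynamics. We show that reductions to well-specified regression cannot be extended past $\eta=\Theta(1/H)$. For $\eta=L/H$, with $L$ between a constant and $\sqrt H$, we construct EX-BMDPs and a regression oracle that has the usual least-squares guarantee on any fixed number of observations. Every black-box algorithm using this oracle needs $H^{\Omega(\log L/\log\log L)}$ episodes and queries to visit a state that is reachable with probability $0.9$. The bound is unconditional. Without distractors, regression on two observations is known to suffice for arbitrary stochastic dynamics, so this is a superpolynomial separation between Block MDPs and EX-BMDPs. For bounded $L$, a variant of path elimination visits such states at polynomial cost.

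## 1 Introduction

In robotics and other applications of reinforcement learning (RL), an agent sees a rich observation but controls only a small part of what it sees. A successful recipe is to collect data, pose a prediction problem whose answer depends only on the controllable state, and explore with the learned predictor. The analysis then needs just one fact about the supervised learner: it is accurate when its problem is well specified.

Efroni et al. (2021) carried out this recipe in the presence of temporally correlated distractors. Their algorithm, Predictive Path Elimination (PPE), predicts which action sequence produced an observation. That problem is well specified because a fixed action sequence cannot react to the distractors. Fixed sequences suffice when the dynamics are nearly deterministic. Under stochastic dynamics the agent must react, and its mistakes can depend on the distractors.

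As an example, consider a robot that learns to read signposts by walking on and seeing where each path leads. Occasionally fog hides the answer. The robot can then find out only by crossing the fog, which requires reading other signposts. If the fog gathers around particular destinations, the answers it does obtain form a slightly biased sample. This raises the following question:

*How much endogenous randomness can an algorithm tolerate if it relies only on well-specified prediction?*

We show that the answer is a constant number of random events per episode. Let $L=\eta H$.

- If $L$ grows with $H$, however slowly, every black-box reduction to well-specified regression needs superpolynomial cost to visit an easily reachable state. For general dynamics the cost is $H^{\Omega(\log H/\log\log H)}$.
- If $L$ is bounded, polynomial cost suffices for the same task.
- For every fixed $L>0$, no reduction achieves arbitrary accuracy $\alpha$ at a cost polynomial in the problem size and $1/\alpha$.

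The lower bound allows arbitrary adaptive policies and labels, and predictors that read any fixed number of observations. It therefore covers reductions to multistep inverse models, contrastive objectives and value regression alike. To our knowledge, it is the first superpolynomial separation between Block MDPs and EX-BMDPs under a common learning oracle. It does not cover algorithms that rely on exact empirical risk minimization.

## 2 Exogenous Block MDP Setting

**Notations.** We write $[n]=\{1,\dots,n\}$. For $\phi:\mathcal X\to\mathcal S$, a table $f:\mathcal S^t\to[0,1]$ and $\mathbf x\in\mathcal X^t$, we write $(f\circ\phi)(\mathbf x)=f(\phi(x_1),\dots,\phi(x_t))$.

**Definition 1 (EX-BMDP; Efroni et al., 2021).** The latent state consists of an endogenous part $s\in\mathcal S$ and an exogenous part $\xi\in\Xi$. Its initial law is $\mu(s)\mu_\xi(\xi)$ and its transition law is $T(s'\mid s,a)T_\xi(\xi'\mid\xi)$. At each time $h\in[H]$ the agent sees an observation in $\mathcal X$ emitted by $(s_h,\xi_h)$. Different latent states emit disjoint sets of observations, so a decoder $\phi^\star$ recovers $s_h$.

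Let $S=|\mathcal S|$ and let $A$ be the number of actions. The model is *$\eta$-near-deterministic* if $\mu$ and every $T(\cdot\mid s,a)$ are within $\ell_1$ distance $\eta$ of a point mass. A draw that misses this point is a *deviation*, and has probability at most $\eta/2$.

The learner has a finite decoder class $\Phi\ni\phi^\star$. For a distribution of examples $(\mathbf x,y)\in\mathcal X^t\times[0,1]$, put
$$F^\star(\mathbf x)=\mathbb E[y\mid\mathbf x],\qquad \zeta=\min_{\phi\in\Phi,\,f}\mathbb E(f\circ\phi-F^\star)^2 .$$
The distribution is *well specified* if $\zeta=0$.

**Definition 2 (Regression oracle).** A $(t,d)$-oracle maps every nonempty finite list of examples to a predictor $\hat F=\hat f\circ\hat\phi$ with $\hat\phi\in\Phi$. On $m$ i.i.d. examples from any well-specified distribution, and for every $\delta\in(0,1/2)$, it satisfies
$$\mathbb E(\hat F-F^\star)^2\le d\,\frac{\ln(2m/\delta)}m$$
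with probability at least $1-\delta$.

**Definition 3 (Reduction).** A reduction is a randomized algorithm with unlimited computation that plays episodes and accesses $\Phi$ in two ways. It can evaluate any decoder, specified by a name, on any element of $\mathcal X$. It can also send any list of examples to the oracle, receiving a table and a decoder name. Its *budget* bounds the total number of episodes, evaluations and submitted examples. It must work for every $\Phi$ and every valid oracle.

A budget is *polynomial* if it is polynomial in $S,A,H,d$ and $\ln|\Phi|$.

**Justification of the model.** Least squares is a $(t,d)$-oracle with $d=O(\ln|\Phi|+S^t)$. The cases $t=1,2$ are proper, fast-rate versions of the oracles of Golowich et al. (2024) and Rohatgi and Foster (2025). The classifier in PPE can be obtained with $t=1$ and one call per path. Asking for accuracy only on well-specified problems matters computationally. For example, halfspaces are efficiently learnable under random label noise (Blum et al., 1998), but not agnostically under lattice assumptions (Tiegel, 2023).

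**Goal.** A set $\Psi_h$ is an *$\alpha$-policy cover* if
$$\max_{\pi\in\Psi_h}\mathbb P_h(s\mid\pi)\ge\max_\pi\mathbb P_h(s\mid\pi)-\alpha\qquad\text{for all }s\in\mathcal S.$$
The analysis of PPE gives this with $\alpha=\eta H$. Our lower bound concerns an easier task, which is to visit a designated goal state once. A polynomial reduction must output polynomially many policies, each executable with polynomial budget. The bound therefore also applies to policy covers, and to maximizing a reward placed at the goal.

## 3 Limitations of Prior Results

**Failures of particular methods.** Efroni et al. (2021) give counterexamples to several representation learning objectives and show that Bellman rank can grow with $|\Xi|$. These examples leave open whether a better objective exists.

**Lower bounds for one observation.** Golowich et al. (2024) separate RL in Block MDPs from regression on one observation under a cryptographic assumption. They also prove a lower bound for a different one-observation oracle, which accepts misspecified labels. We borrow their strategy of showing that the oracle's answers can be simulated without the decoder.

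Their hard instances cannot serve our purpose. Building on Misra et al. (2020), Rohatgi and Foster (2025) show that regression on two observations yields policy covers in Block MDPs with arbitrary stochastic dynamics, at polynomial cost. They also give a one-observation separation for low-rank MDPs. These two papers are the closest to ours.

**Positive results with distractors.** Lamb et al. (2022) and Levine et al. (2025) assume deterministic endogenous dynamics. Efroni et al. (2022) allow stochastic dynamics when the observation is explicitly factored. Mhammedi et al. (2024) solve general EX-BMDPs using resets to earlier observations. None gives an episodic reduction to well-specified regression for stochastic EX-BMDPs.

## 4 A Hard Family of EX-BMDPs

Fix $t\ge1$, a large $H$, an integer $k\ge6$ with $k^{4k}\le H$, and $\eta\in[H^{-2},1]$. Set
$$Q=\lceil H^{1/k}\rceil,\quad R=k^2,\quad G=\sum_{i=1}^kR^i,\quad \ell=\Big\lfloor\frac{H-1}{G}\Big\rfloor-2,\quad \nu=\frac\eta2,\quad \epsilon=\frac1{2H}.$$

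**The nested lock.** The action set is $[Q]$. Take the complete $R$-ary tree of depth $k$ and call its $G$ non-root nodes *locks*. An episode processes the children of the root in order and then idles until time $H$. A lock $g$ is processed as follows.

1. *Draw* ($\ell$ steps). A register starts empty. At each step an empty register is filled, with probability $\nu$, by a uniform key $c_g\in[Q]$.
2. *Commit* (one step). If the register is empty, the agent dies. Otherwise its action $a_g$ is stored together with a key $c'_g$, and the register is erased. With probability $1-\nu$ we have $c'_g=c_g$. Otherwise $c'_g$ is a fresh uniform key.
3. *Descend.* The children of $g$, if any, are processed in order.
4. *Check* (one step). The agent dies unless $a_g=c'_g$. The stored pair is erased.

Death is permanent. The endogenous state consists of the time and either the symbol "dead" or the stored pairs and the register. The *goal* is the unique live state at time $H$. The two keys of a lock have joint law
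$$P(u,v)=\frac{1-\nu}{Q}\mathbf 1\{u=v\}+\gamma,\qquad\gamma=\frac{\nu}{Q^2}.$$

**The distractors.** The exogenous state is constant within an episode. It consists of a uniform identifier $\sigma\in[2^H]$ and independent pairs $(W_g,W'_g)$ of subsets of $[Q]$, one per lock. With $p=\gamma/P(1,1)$, each pair has the following law.

| $(W,W')$ | Probability |
|---|---|
| $([Q],[Q])$ | $\epsilon$ |
| $(\{w\},\{w\})$, for each $w\in[Q]$ | $(1-p)\epsilon$ |
| $(\{w\},\emptyset)$, for each $w\in[Q]$ | $p\epsilon$ |
| $(\emptyset,\{w\})$, for each $w\in[Q]$ | $p\epsilon$ |
| $(\emptyset,\emptyset)$ | the remainder |

A lock is *foggy* if $c'_u\in W'_u$ for every lock $u$ that is a proper ancestor of it. In particular, the children of the root are always foggy. A foggy lock $g$ is *censored* if $c'_g\in W'_g$, and *flagged* if $c_g\in W_g$.

**The observations.** The *display* of $(s,\xi)$ is $s$ with two kinds of entries replaced by "?": the filled register of a foggy lock, and the stored key of each censored lock. The observation is the display together with $\mathrm{tag}(s,\xi)$, where $\mathrm{tag}:\mathcal S\times\Xi\to\{0,1\}^{4H}$ is a uniformly random injection fixed with the instance. The space $\mathcal X$ contains all display–tag pairs. Those emitted by a latent state are called *valid*.

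**The decoder class.** Let $\phi_{\rm pub}$ read the display and replace every "?" by $1$. Let $\phi^\star$ return the true state on valid observations and agree with $\phi_{\rm pub}$ elsewhere. Let $\Phi_0$ contain all decoders that differ from $\phi_{\rm pub}$ on at most $M=H^{13t}$ observations, and put $\Phi=\Phi_0\cup\{\phi^\star\}$.

Members of $\Phi_0$ are named by their lists of exceptions. There are also $2^H$ reserved names. One of them, chosen uniformly, denotes $\phi^\star$, and the others denote $\phi_{\rm pub}$.

**The decoys.** Let $J=H^k$ and define the distribution
$$\rho(u,v)=\frac{2P(u,v)-\gamma}{2-\nu}$$
on $[Q]^2$. For every $j\in[J]$, identifier $\sigma$ and lock $g$, fix an independent pair $(u_j,u'_j)\sim\rho$. The *decoy* $\phi_j$ agrees with $\phi^\star$, except that on valid observations it reports $u_j$ for the register of a flagged lock and $u'_j$ for the stored key of a censored lock. These conditions are determined by $(s,\xi)$, so $\phi_j$ is a function of the observation. The decoys are used only inside the oracle. Put $\phi_0=\phi^\star$.

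**The oracle.** For a list of $m$ examples, let $\mathcal T_m$ be the set of tables with values in $\{0,1/m,\dots,1\}$. Write
$$\mathrm{loss}(F)=\sum_i(F(\mathbf x_i)-y_i)^2,\qquad \|F\|^2=\sum_iF(\mathbf x_i)^2,\qquad\theta=H^{-6t}.$$
Ties are broken by a fixed order on tables and names.

> **Algorithm 1: Least squares with a specification test**
>
> 1. For $j=0,\dots,J$, let $F_j$ minimize the loss over $\mathcal T_m\circ\phi_j$.
> 2. Let $r=\min\{\|F-F_0\|^2:F\in\mathcal T_m\circ\Phi_0\}$.
> 3. Call $j\ge1$ a *rival* if $\mathrm{loss}(F_j)\le\mathrm{loss}(F_0)$ and $\|F_j-F_0\|^2\ge\theta r/2$.
> 4. If there is no rival, return the loss minimizer over $\mathcal T_m\circ\Phi$. Otherwise return the loss minimizer over $\mathcal T_m\circ\Phi_0$.

An *instance* is a choice of tags, name for $\phi^\star$, and decoy pairs. All instances have the same latent dynamics, which the reduction may know.

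## 5 Theoretical Analysis and Discussion

**Theorem 1 (Lower bound).** For every $t\ge1$ there is $H_0(t)$ such that the following holds for $H\ge H_0(t)$ and all $k,\eta$ as in Section 4.

1. Every instance is an $\eta$-near-deterministic EX-BMDP with $S\le H^4$, $A\le H$ and $\ln|\Phi|\le H^{15t}$. Some policy reaches the goal with probability at least
$$\big[(1-e^{-\eta H/(4G)})(1-\eta/2)\big]^G.$$
2. In every instance, Algorithm 1 is a $(t,100\ln|\Phi|)$-oracle. More strongly, on i.i.d. examples from any distribution, with probability at least $1-\delta$,
$$\mathbb E(\hat F-F^\star)^2\le H^{7t}\zeta+100\ln|\Phi|\,\frac{\ln(2m/\delta)}m .$$
3. For every reduction with budget $N=H^{k/3}$, there is an instance on which it visits the goal with probability at most $1/N$.

**Corollary 1.** Fix $t$ and write $L=\eta H$.

1. There is an absolute constant $L_0$ such that, for $H\ge H_0(t)$ and $L_0\le L\le\sqrt H$, visiting with constant probability a state reachable with probability $0.9$ requires budget $H^{\Omega(\ln L/\ln\ln L)}$, on instances whose parameters are all polynomial in $H$.
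2. For every fixed $L>0$, no reduction finds an $\alpha$-policy cover, or an $\alpha$-optimal policy, with probability $1/2$ using a polynomial budget that is also polynomial in $1/\alpha$.

Taking $L=\sqrt H$ gives the bound for general EX-BMDPs. The next statement is a simple variant of PPE, included to show that the threshold is in the right place.

**Proposition 1 (Upper bound).** Given a $(1,d)$-oracle, a reduction can do each of the following with probability $1-\delta$ in every $\eta$-near-deterministic EX-BMDP.

1. Find $(L/2+\alpha)$-policy covers of size at most $S$, with budget $\mathrm{poly}(S,A,H,d,1/\alpha,\ln(1/\delta))$.
2. Visit every endogenous state reachable with probability at least $1/2$, with budget $(SH+1)^{O(L)}\,\mathrm{poly}(S,A,H,d,\ln(1/\delta))$.

Thus the second task has a polynomial reduction exactly when $\eta=O(1/H)$. The proofs are in the Appendix.

**Why is the family hard?** To pass a foggy lock, the agent must decode $c_g$. The natural label is the key $c'_g$ displayed after the commit step. Without censoring this would be classification with random label noise. However, the label is censored with probability $1/H$, in a way that depends on both its value and the distractors. It is missing not at random, in the sense of Rubin (1976). We chose the law of $(W,W')$ so that the remaining data cannot distinguish $\phi^\star$ from the decoys. Some decoy is then almost always a rival, and the oracle's answer depends only on its input.

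The agent can learn about a censored key by surviving until its check. This requires passing $R$ foggy locks one level down, where the same difficulty occurs $H$ times less often. The recursion ends at frequency $H^{-k}$. Each level gains a factor $H$ in rarity, but costs only a factor $Q^2\approx H^{2/k}$ in states and $k^2$ in random events. This imbalance makes the bound superpolynomial.

**Scope of the result.** Theorem 1 concerns black-box access to $\Phi$. A learner that can enumerate $\Phi$ solves our family easily. The theorem shows that a polynomial guarantee for stochastic EX-BMDPs must use more about the supervised learner than its accuracy on well-specified problems. By part 2, tolerating misspecification up to a polynomial factor is not enough either.

## 6 Conclusion

For reductions to well-specified regression, the factor $S$ in the near-determinism assumption of PPE can be removed, but the factor $H$ cannot. This remains true when the predictor reads several observations, although two observations suffice without distractors. The exponent of the optimal budget lies between $\Omega(\log L/\log\log L)$ and $O(L)$, and we leave this gap open. We also leave open whether the separation holds for an explicit decoder class with efficient regression, under a standard cryptographic assumption.

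# Appendix

Appendix A establishes the properties of the construction and proves parts 1 and 2 of Theorem 1. Appendix B proves part 3 and Corollary 1. Appendix C proves Proposition 1. Appendix D states the concentration bounds we use. In Appendices A and B, $H$ is sufficiently large in terms of $t$.

## A Structural Results for the Hard Family

### A.1 Sizes and reachability

The conditions $k\ge6$ and $k^{4k}\le H$ give $k\le\ln H$, $4^k\le H^{1/4}$ and $G\le2k^{2k}\le2\sqrt H$. Hence
$$Q\le2H^{1/6},\qquad(2Q)^k\le H^{5/4},\qquad\ell\ge\frac H{2G},\qquad\frac{\epsilon\nu}{Q}(2Q)^{-k}\ge H^{-6}.\tag{1}$$
The listed probabilities for $(W,W')$ sum to at most $(1+2Q)\epsilon\le1$.

At each time, a live state or display has at most $2k$ entries, each with at most $2Q$ values. So there are at most $H^4$ states and $H^4$ displays. It follows that
$$|\mathcal S\times\Xi|\le H^42^H(3Q+2)^G\le2^{2H}.$$
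Also $2^M\le|\Phi|\le(|\mathcal X|S+1)^M+1$, which gives $H^{13t}\ln2\le\ln|\Phi|\le H^{15t}$.

The tags are injective, so the block assumption holds. Every transition is within $2\nu=\eta$ of the deterministic model in which empty registers stay empty and $c'_g=c_g$. The policy that plays $a_g=c_g$ reaches the goal whenever all registers fill and no key is redrawn. This has probability $[(1-(1-\nu)^\ell)(1-\nu)]^G$. Together with (1), this proves part 1 of Theorem 1.

### A.2 The decoys are exchangeable with the truth

Consider one foggy lock. Draw $(c,c')\sim P$, the sets $(W,W')$ and the pairs $(u_j,u'_j)$ independently. Put $b=\mathbf 1\{c\in W\}$ and $b'=\mathbf 1\{c'\in W'\}$. The *signal* $o$ is $c'$ if $b'=0$ and "?" otherwise.

Let $K_0=(c,c')$. For $j\ge1$, obtain $K_j$ from $K_0$ by replacing $c$ with $u_j$ if $b=1$, and replacing $c'$ with $u'_j$ if $b'=1$.

**Lemma 1.**

1. $\mathbb P(b'=1)=1/H$.
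2. Given $o$, the sequence $K_0,\dots,K_J$ is exchangeable.
3. $\mathbb P(b=1\mid c,c',b')\ge\epsilon\nu/Q$, and $\rho(1,1)\ge1/(2Q)$.

*Proof.* Every element lies in $W'$ with probability $2\epsilon$, which gives the first claim.

The event $\{u\in W,\ v\notin W'\}$ has probability $\epsilon$ if $u\ne v$ and $p\epsilon$ if $u=v$. Multiplying by $P(u,v)$ gives $\epsilon\gamma$ in both cases. By symmetry and subtraction,
$$\mathbb P(c=u,\,c'=v,\,b,\,b')=\begin{cases}\epsilon\gamma&(b,b')=(1,0)\text{ or }(0,1),\\ \epsilon\,(2P(u,v)-\gamma)&(b,b')=(1,1).\end{cases}\tag{2}$$
Condition on $(b,b')$ and on the coordinates of $K_0$ that are not replaced. By (2), if one coordinate is replaced then its true value is uniform, and if both are replaced then their true values have law $\rho$. The marginals of $\rho$ are uniform. Thus $K_0,\dots,K_J$ are i.i.d. under this conditioning. The conditioning determines $o$, so the second claim follows.

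For the third claim, fix $(c,c')=(u,v)$. If $b'=1$, the conditional probability is $1-\gamma/(2P(u,v))\ge1/2$. If $b'=0$, it is at least $\epsilon\gamma/P(u,v)\ge\epsilon\nu/Q$. Finally, $\nu P(1,1)\ge\gamma$ implies $\rho(1,1)\ge P(1,1)\ge1/(2Q)$. ∎

### A.3 Accuracy of the oracle

We prove part 2 of Theorem 1. Fix an instance and a distribution of examples, and let $\mathrm{err}(F)=m\,\mathbb E(F-F^\star)^2$.

For a $[0,1]$-valued $F$, consider the variables $(F-y)^2-(F^\star-y)^2$ and $(F-F^\star)^2$. Each has absolute value at most $1$, mean $\mathrm{err}(F)/m$, and second moment at most $4\,\mathrm{err}(F)/m$. Let $\mathcal C$ be a finite class and $\beta=\ln(8|\mathcal C|/\delta)$. By Bernstein's inequality and $\sqrt{8z\beta}\le z/2+4\beta$, with probability $1-\delta/2$ every $F\in\mathcal C$ satisfies
$$\mathrm{loss}(F)-\mathrm{loss}(F^\star),\ \ \|F-F^\star\|^2\ \in\ \Big[\tfrac12\mathrm{err}(F)-6\beta,\ \tfrac32\mathrm{err}(F)+6\beta\Big].\tag{3}$$
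In particular, for $F,F'\in\mathcal C$,
$$\mathrm{loss}(F)\le\mathrm{loss}(F')\ \Longrightarrow\ \mathrm{err}(F)\le3\,\mathrm{err}(F')+24\beta.\tag{4}$$
Apply this to $\mathcal C_0=\bigcup_{j=0}^J\mathcal T_m\circ\phi_j$ and to $\mathcal C_1=\mathcal T_m\circ\Phi$, with parameters $\beta_0$ and $\beta_1$.

Let $f\circ\phi$ attain $\zeta$, and round $f$ to obtain $F^\circ\in\mathcal T_m\circ\phi$. With $B=m\zeta+\beta_0$ we have $\mathrm{err}(F^\circ)\le2m\zeta+2/m\le2B$.

**Case 1: there is no rival, or $\phi\in\Phi_0$.** The output has loss at most $\mathrm{loss}(F^\circ)$, so (4) gives $\mathrm{err}(\hat F)\le6B+24\beta_1$.

**Case 2: $\phi=\phi^\star$ and there is a rival $j$.** Here $\mathrm{loss}(F_j)\le\mathrm{loss}(F_0)\le\mathrm{loss}(F^\circ)$. By (4) and (3) for $\mathcal C_0$, both $\|F_0-F^\star\|^2$ and $\|F_j-F^\star\|^2$ are at most $51B$. Hence $\|F_j-F_0\|^2\le204B$, and the definition of a rival gives $r\le408B/\theta$.

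Let $F\in\mathcal T_m\circ\Phi_0$ attain $r$. Then $\|F-F^\star\|^2\le918B/\theta$, so (3) for $\mathcal C_1$ gives $\mathrm{err}(F)\le1836B/\theta+12\beta_1$. The output has loss at most $\mathrm{loss}(F)$, and (4) applies.

In both cases,
$$\mathrm{err}(\hat F)\le6000H^{6t}(m\zeta+\beta_0)+60\beta_1.$$
Let $\Lambda=\ln(2m/\delta)$. Since $|\mathcal T_m|=(m+1)^{S^t}$, we have $\beta_0\le2H^{4t}\Lambda$ and $\beta_1\le(\ln|\Phi|+2H^{4t})\Lambda$. Dividing by $m$ and using $\ln|\Phi|\ge H^{13t}\ln2$ finishes the proof. ∎

## B Proof of the Lower Bound

### B.1 The ideal run

Draw the instance at random. For every episode $e\le N$, draw its exogenous state in advance. For every pair $(e,g)$, also draw the register's fill time in $[\ell]\cup\{\infty\}$ and the keys $(c,c')\sim P$, independently. The trajectories are then determined by the actions, and each pair $(e,g)$ is foggy or not regardless of whether it is reached.

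The identifiers are distinct except with probability $N^22^{-H}$. From now on we condition on a fixed list of distinct identifiers. The decoy pairs of different episodes are then independent.

The *ideal run* uses the same random variables as the real run, with three changes:

- Every reserved name evaluates as $\phi_{\rm pub}$.
- Every oracle call returns the loss minimizer over $\mathcal T_m\circ\Phi_0$.
- The run stops at the first *leak*. A leak occurs when the agent is alive just before the check of a censored lock, or when it survives all the locks.

No latent state is visited twice, since states contain the time and identifiers are distinct. We may therefore sample the tags lazily. Draw an independent uniform list of distinct strings, assign them in order of appearance in the ideal run, and complete the injection uniformly afterwards.

The *record* of $(e,g)$ is its fill time, together with its signal if it is foggy and its keys if it is not. The *view* $\mathcal V$ consists of all records, the tag list and the reduction's random bits. It has two properties.

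**(V1) The transcript of the ideal run is a function of $\mathcal V$.** Records determine fogginess from the root downward. Together with the actions, they determine every display and every check before a leak. All query answers in the ideal run depend only on the query.

**(V2) Given $\mathcal V$, the variables of different foggy pairs are independent, and each pair has the law of Appendix A.2 conditioned on its signal.** Fixing all records imposes one condition per pair, and that condition involves only the pair's own variables.

### B.2 Proof of Theorem 1, part 3

At each oracle call of the ideal run, let $\tilde\phi_j$ equal $\phi_j$ on the observations seen so far and $\phi_{\rm pub}$ elsewhere. Call the query *safe* if Algorithm 1 finds a rival when run with $\tilde\phi_0,\dots,\tilde\phi_J$.

Suppose that a safe query contains no unseen valid observation. Then $\tilde\phi_j=\phi_j$ on the query for all $j$, so the real oracle gives the ideal answer. Hence the real run can visit the goal only if one of the following occurs in the ideal run.

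1. *The name of $\phi^\star$ is evaluated.* The name is independent of the ideal run, so this has probability at most $N2^{-H}$.
2. *An unseen valid observation is sent to the oracle.* Given the transcript, the unshown tags in use form a uniform subset of the unshown strings, of size at most $2^{2H}$. At most $tN$ observations are submitted. The probability is at most $tN2^{2H}/(2^{4H}-NH)\le tN2^{-H}$.
3. *A leak occurs.* By Lemma 2 below, this has probability at most $N(G+1)H^{-k}$.
4. *Some query is not safe.* By Lemma 3 below, this has probability at most $2N/J$.

Since $N\le e^{\ln^2H}$, the first two events and the identifier collision have total probability at most $N^{-2}$. Since $H^k=J=N^3$ and $N\ge H^2$, the overall probability is at most $(G+4)N^{-2}\le1/N$. This is an average over instances, so the bound holds for some fixed instance. ∎

**Lemma 2 (Leaks are rare).** Each episode of the ideal run leaks with probability at most $(G+1)H^{-k}$.

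*Proof.* Charge a leak to the censored lock about to be checked, or to the root if the agent survives all locks. A given leaf is censored only if $b'=1$ at all $k$ locks on its path. By Lemma 1 this has probability $H^{-k}$.

Suppose the leak is charged to an internal node. All $R$ of its children are foggy, and the agent has passed them all. None was censored, since the run would have stopped earlier. So at each child, the signal equaled the action.

At the commit step of a foggy lock, the preceding transcript and the chosen action are independent of that lock's keys and sets. The signal therefore equals the action with conditional probability at most $1/Q$. Whether it does is visible before the next child starts. By the chain rule, the leak has probability at most $Q^{-R}\le H^{-k}$. Sum over the $G+1$ nodes. ∎

**Lemma 3 (Rivals exist).** Given $\mathcal V$, each oracle query of the ideal run is safe with probability at least $1-2/J$.

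*Proof.* By (V1), the query and the observations seen so far are fixed. In this proof, $F_j$ and $r$ are computed from the decoders $\tilde\phi_j$. On a seen observation, $\tilde\phi_j$ fills each "?" with the corresponding coordinate of that lock's pair $K_j$.

**Step 1: some decoy fits at least as well as the truth.** We use the rank argument of the conditional randomization test (Candès et al., 2018). By (V2) and Lemma 1, the decoders $\tilde\phi_0,\dots,\tilde\phi_J$ are exchangeable, and so are their minimal losses. The probability that $\mathrm{loss}(F_0)$ is the unique smallest is at most $1/(J+1)$.

**Step 2: no decoy predictor is close to $F_0$.** Condition further on all true keys. This fixes $F_0$ and $r$. Fix $j\ge1$ and $f\in\mathcal T_m$, and put
$$E=\big\{\|f\circ\tilde\phi_j-F_0\|^2<\theta r/2\big\},\qquad Z=J^2|\mathcal T_m|.$$
We claim that $\mathbb P(E)<1/Z$. Suppose otherwise.

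Let $Y_e$ list the values of $\tilde\phi_j$ on the seen observations of episode $e$. These variables are independent and determine $E$. Apply Lemma 4 below to obtain a set $I$ of episodes and values $y_I$. Since $m\le N$, we have $\ln Z\le H^{4t+1}$, and so $|I|\le3tH^{10t+1}$.

Let $\phi$ take the values $y_I$ on the seen observations of these episodes and equal $\phi_{\rm pub}$ elsewhere. It has at most $H|I|\le M$ exceptions, so $\phi\in\Phi_0$.

For example $i$, let $B_i$ be the event that $\tilde\phi_j=\phi_{\rm pub}$ on the coordinates of $\mathbf x_i$ seen in episodes outside $I$. These coordinates involve at most $kt$ foggy locks and at most $t$ hidden registers. The event $B_i$ holds if all these locks have $(u_j,u'_j)=(1,1)$ and all these registers belong to flagged locks. By (V2), Lemma 1 and (1),
$$\mathbb P(B_i)\ge\Big(\frac{\epsilon\nu}Q(2Q)^{-k}\Big)^t\ge\theta .$$
It depends on at most $t$ of the variables $Y_e$ outside $I$, so Lemma 4 gives $\mathbb P(B_i\mid E,Y_I=y_I)\ge\theta/2$.

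On $B_i\cap\{Y_I=y_I\}$, the decoders $\tilde\phi_j$ and $\phi$ agree on all of $\mathbf x_i$. Summing over the examples,
$$\frac{\theta r}2>\mathbb E\Big[\|f\circ\tilde\phi_j-F_0\|^2\ \Big|\ E,\ Y_I=y_I\Big]\ge\frac\theta2\|f\circ\phi-F_0\|^2\ge\frac{\theta r}2 .$$
This contradiction proves the claim.

By a union bound over $j$ and $f$, with probability at least $1-1/J$ every $j\ge1$ has $\|F_j-F_0\|^2\ge\theta r/2$. The decoy from Step 1 is then a rival. ∎

### B.3 Help lemma

The following is a form of the coordinate-fixing argument of Göös et al. (2016); see also Coretti et al. (2018).

**Lemma 4.** Let $Y_1,\dots,Y_n$ be independent finite-valued variables, let $E$ be an event determined by them with $\mathbb P(E)\ge1/Z$, and let $\theta\in(0,1]$. There are a set $I$ with $|I|\le3t\ln Z/\theta$ and values $y_I$ with $\mathbb P(E,Y_I=y_I)>0$ that have the following property. Every event $B$ determined by at most $t$ variables outside $I$, with $\mathbb P(B)\ge\theta$, satisfies $\mathbb P(B\mid E,Y_I=y_I)\ge\theta/2$.

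*Proof.* Let $\omega=(1+\theta/2)^{1/t}$. Among assignments of positive probability, choose $(I,y_I)$ to maximize $\omega^{-|I|}\,\mathbb P(E\mid Y_I=y_I)$. Comparison with $I=\emptyset$ gives $\omega^{|I|}\le Z$. The size bound follows from $\ln(1+\theta/2)\ge\theta/3$.

By maximality, fixing at most $t$ further variables multiplies the conditional probability of $E$ by at most $1+\theta/2$. Bayes' rule and independence give
$$\mathbb P(B^c\mid E,Y_I=y_I)\le(1+\theta/2)(1-\theta)\le1-\theta/2.\qquad∎$$

### B.4 Proof of Corollary 1

**First statement.** Let $k$ be the largest integer with $k^{4k}\le L$. For large $L_0$ we have $k\ge6$ and $k=\Theta(\ln L/\ln\ln L)$. Since $G\le2\sqrt L$ and $H\ge L^2$, the policy in Theorem 1 fails with probability at most
$$Ge^{-L/(4G)}+G\eta/2\le2\sqrt L\,e^{-\sqrt L/8}+L^{-1/2}\le0.1 .$$
Part 3 of the theorem gives the bound.

**Second statement.** Put reward $1$ at the goal and $0$ elsewhere. For fixed $k$ and $L$, the goal is reachable with probability at least
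$$2\alpha:=\big[(1-e^{-L/(4G)})/2\big]^G,$$
which does not depend on $H$. Run the supposed reduction with this $\alpha$ and execute each output policy once. This visits the goal with probability at least $\alpha/2$. For all large $H$ its budget is at most $H^c$, where $c$ does not depend on $k$. Taking $k>3c$ and $H\to\infty$ contradicts Theorem 1. ∎

## C Proof of Proposition 1

Let $v_h(s)$ be the largest value of $\mu(s_1)\prod_{i<h}T(s_{i+1}\mid s_i,a_i)$ over state and action sequences ending in $s_h=s$. We construct sets $\Psi_h$ of at most $S$ action sequences such that
$$\max_{\upsilon\in\Psi_h}\mathbb P_h(s\mid\upsilon)\ge v_h(s)-(h-1)\alpha/H\qquad\text{for all }s.\tag{5}$$
The empty sequence works for $h=1$. Given $\Psi_{h-1}$, let $\Upsilon$ contain its one-action extensions, and let $n=|\Upsilon|\le SA$.

**Prediction.** As in PPE, draw $\upsilon$ uniformly from $\Upsilon$, execute it, and observe $x=x_h$. Under a fixed action sequence, $s_h$ and $\xi_h$ are independent, and the law of $\xi_h$ does not depend on the sequence. Bayes' rule gives
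$$\mathbb P(\upsilon\mid x)=f_\upsilon(\phi^\star(x)),\qquad f_\upsilon(s)=\frac{\mathbb P_h(s\mid\upsilon)}{\sum_{\upsilon'\in\Upsilon}\mathbb P_h(s\mid\upsilon')}.$$
So predicting the indicator of each $\upsilon$ is well specified. For nonempty $\Psi\subseteq\Upsilon$, define
$$U(\Psi)=\sum_s\max_{\upsilon\in\Psi}\mathbb P_h(s\mid\upsilon)=n\,\mathbb E\max_{\upsilon\in\Psi}f_\upsilon(\phi^\star(x)).$$
Learn each $f_\upsilon\circ\phi^\star$ from $m$ examples, and estimate the expectation on $m$ fresh observations. Put $\delta'=\delta/(2SAH)$. By the oracle guarantee and Hoeffding's inequality, with probability $1-\delta/H$ all the estimates have error at most
$$n^2\sqrt{\frac{d\ln(2m/\delta')}m}+n\sqrt{\frac{\ln(2^{n+1}/\delta')}{2m}} .$$
A polynomial $m$ makes this at most $\kappa=\alpha/(2SAH)$.

**Elimination.** Start from $\Upsilon$. While more than $S$ sequences remain, delete the one whose removal leaves the largest estimated $U$. At most $S$ sequences are needed to attain all the maxima in $U$, so some deletion costs nothing. The chosen deletion therefore costs at most $2\kappa$.

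The total loss in $U$, and hence in each of its summands, is at most $2n\kappa\le\alpha/H$. Since
$$\mathbb P_h(s'\mid\upsilon\circ a)\ge\mathbb P_{h-1}(s\mid\upsilon)\,T(s'\mid s,a),$$
(5) follows by induction.

**First statement.** If $s$ is reachable at time $h$ without a deviation, then $v_h(s)\ge1-L/2$. Otherwise every policy reaches it with probability at most $L/2$. In both cases (5) gives the required cover.

**Second statement.** Suppose $s$ is reachable at time $h$ with probability at least $1/2$. Some deterministic policy depending only on the time and the endogenous state achieves this, because the exogenous process acts only as independent randomness for the endogenous MDP.

The expected number of deviations is at most $L/2$. By Markov's inequality, this policy reaches $s$ with at most $2L$ deviations with probability at least $1/4$. Its trajectory is determined by the times and destinations of the deviations, so there are at most $(SH+1)^{2L}$ such trajectories. Hence $v_h(s)\ge\frac14(SH+1)^{-2L}$.

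Apply (5) with $\alpha=\frac18(SH+1)^{-2L}$ and confidence $\delta/2$. Executing each retained sequence $\lceil\alpha^{-1}\ln(2SH/\delta)\rceil$ times then visits all such states with probability at least $1-\delta$. ∎

## D Existing Results

We use two standard inequalities (Boucheron et al., 2013, Chapter 2). Let $Z_1,\dots,Z_m$ be independent and let $\beta>0$. Each bound holds with probability at least $1-2e^{-\beta}$.

**Bernstein's inequality.** If $|Z_i-\mathbb EZ_i|\le2$ and $\sum_i\mathrm{Var}(Z_i)\le V$, then $\big|\sum_i(Z_i-\mathbb EZ_i)\big|\le\sqrt{2V\beta}+4\beta/3$.

**Hoeffding's inequality.** If $Z_i\in[0,1]$, then $\big|\sum_i(Z_i-\mathbb EZ_i)\big|\le\sqrt{m\beta/2}$.
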